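# Tail Trust Regions: Distribution-Free CVaR Bounds with Optimal Dependence on the Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning (RL) often constrains the conditional value at risk (CVaR) of the discounted cost sum, and a trust-region method then needs an upper bound on the CVaR of the next policy. The bound of Kim and Oh assumes a Gaussian cost sum and has a first-order remainder. The standard way to remove this assumption multiplies the remainder by $1/\alpha$, where $\alpha$ is the risk level. In this paper, we prove a distribution-free bound with a second-order remainder whose coefficient is logarithmic in $1/\alpha$. The update is measured by the CVaR, under the current policy, of a discounted sum of one-step divergences. For every discount factor $\gamma\ge1/2$, we show that the best coefficient is of order $\min\{\log(e/\alpha),1/(1-\gamma)\}$. Its supremum over $\gamma$ is $(4+o(1))\log(1/\alpha)$ as $\alpha\to0$. With the usual total variation and Kullback–Leibler (KL) divergences, a power of $1/\alpha$ is unavoidable.

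## I. INTRODUCTION

A learning robot should stay safe after every policy update, and the failures that matter most are usually rare. CVaR suits this requirement because it averages the cost over the worst $\alpha$ fraction of trajectories. To enforce a CVaR constraint during training, one has to bound the CVaR of a candidate policy $\pi'$ using trajectories of the current policy $\pi$.

Kim and Oh [1, Theorem 2] gave such a bound for their method, TRC. It replaces CVaR by its closed form for Gaussian variables, which can underestimate rare failures severely. Its remainder is linear in the largest total variation (TV) distance between the policies, so it has the same order as the change being predicted.

The Gaussian assumption can be removed by writing CVaR as an expectation on an augmented state space and applying a risk-neutral bound. However, this divides the risk-neutral remainder by $\alpha$. The guarantee is therefore weakest when the safety requirement is strictest.

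We show that this loss disappears when the size of the update is itself measured by a CVaR. Let $H=1/(1-\gamma)$. For costs in $[0,1]$, our main theorem gives

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+O\big(\min\{\log(e/\alpha),H\}\big)\,H\,D_\alpha(\pi,\pi').
$$

Here $J_\alpha^\pi$ is affine in $\pi'$, and the *tail divergence* $D_\alpha$ is quadratic in a small update. Both are computed from trajectories of $\pi$, and neither involves a maximum over states.

This paper makes three contributions. First, we prove this bound without assumptions on the shape of the cost distribution or on the size of the importance ratios. Second, we give a version with small constants for Gaussian policies and for bounded ratios. Finally, we prove matching lower bounds, including the leading constant, for every concave surrogate.

## II. RELATED WORK

Trust-region bounds on tail risk can be divided into *moment-based* and *threshold-based* bounds. Both build on the risk-neutral bounds of Schulman et al. [3] and Achiam et al. [4].

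Moment-based bounds control the mean and variance of the cost sum. TRC [1] belongs to this group. Its off-policy extension [2] states a remainder containing a product of two TV distances, again for the Gaussian closed form. Tangri and Calliess [8] avoid the Gaussian assumption through Cantelli's inequality. Their constraint is conservative even when the policy does not change.

Threshold-based bounds use the variational formula of Rockafellar and Uryasev [5]. Zhang et al. [6] combine it with state augmentation and a trust region. Kim et al. [7] prove a performance difference identity for spectral risks, and Zhang [9] gives a finite-horizon CVaR inequality under a per-state KL constraint. Our surrogate comes from this line of work, and its gradient is that of Tamar et al. [12]. Our contribution is the remainder. To the best of our knowledge, no earlier distribution-free bound has a second-order remainder with a logarithmic coefficient.

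For expected returns, Li et al. [10] improve the horizon dependence of the remainder. Trivedi et al. [11] build trust regions from square roots of importance ratios, which we also use. Our proofs borrow an exponential inequality of Delyon [13] and the good-$\lambda$ method of Burkholder and Gundy [14]. The hypothesis of Theorem 3 is taken from concentrated differential privacy [15].

## III. BACKGROUND

### A. Constrained Markov Decision Process

We consider a constrained Markov decision process (CMDP) with Borel state and action spaces and discount factor $\gamma\in(0,1)$. Rewards and costs are bounded and scaled to $[0,1]$. Policies may depend on the history. Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of $\pi$ and $\pi'$. Expectations and risk measures are taken under $\mathbb P$ unless they carry a prime. Define

$$
Z_t:=\sum_{k=0}^t\gamma^kC(s_k,a_k,s_{k+1}),\qquad Z:=\lim_{t\to\infty}Z_t\in[0,H].
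$$

We write $C_\pi$ and $C_{\pi'}$ for $Z$ under $\mathbb P$ and $\mathbb P'$, respectively. For $t\ge-1$, let $\mathcal F_t$ be the history up to and including $s_{t+1}$.

As any importance-weighted surrogate requires, we assume $\pi'\ll\pi$ at every history. The importance ratio of $a_t$ is denoted by $r_t$, so $\mathbb E[r_t\mid\mathcal F_{t-1}]=1$.

### B. Conditional Value at Risk

For an integrable $X\ge0$ and $\alpha\in(0,1]$, CVaR has three standard equivalent forms:

$$
\begin{aligned}
\mathrm{CVaR}_\alpha(X)&=\min_{b\ge0}\Big\{b+\tfrac1\alpha\mathbb E(X-b)_+\Big\}
=\int_0^\infty\min\Big\{1,\tfrac{\mathbb P(X>z)}\alpha\Big\}\,dz\\
&=\sup\{\mathbb E[\zeta X]:0\le\zeta\le1/\alpha,\ \mathbb E\zeta=1\}.
\end{aligned}\tag{1}
$$

The minimum is attained at $\mathrm{VaR}_\alpha(X):=\inf\{z\ge0:\mathbb P(X>z)\le\alpha\}$ [5]. By (1), CVaR is monotone and subadditive. Moreover, for $M\ge1$ and any event $F$ with $\mathbb P(F)\le\alpha$,

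$$
\begin{gathered}
\mathbb EX\le\mathrm{CVaR}_\alpha(X)\le\mathbb EX/\alpha,\qquad \mathbb E[X;F]\le\alpha\,\mathrm{CVaR}_\alpha(X),\\
\mathrm{CVaR}_\alpha(X)\le\mathrm{CVaR}_{\alpha/M}(X)\le M\,\mathrm{CVaR}_\alpha(X).
\end{gathered}\tag{2}
$$

The Gaussian closed form used in [1] is $\mathbb EX+\alpha^{-1}\phi(\Phi^{-1}(\alpha))\sqrt{\mathrm{Var}X}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. A Bernoulli variable with mean $\alpha$ has CVaR equal to $1$. The closed form gives about $0.67$ at $\alpha=0.125$ and tends to $0$ as $\alpha\to0$. We therefore bound (1) itself.

### C. Surrogate for CVaR

Let $\nu:=\mathrm{VaR}_\alpha(C_\pi)$ and $Y:=(Z-\nu)_+$. The advantage of $Y$ and the surrogate are

$$
A_t:=\mathbb E[Y\mid\mathcal F_{t-1},a_t]-\mathbb E[Y\mid\mathcal F_{t-1}],\qquad
J_\alpha^\pi(\pi'):=\mathrm{CVaR}_\alpha(C_\pi)+\frac1\alpha\sum_{t\ge0}\mathbb E[r_tA_t].\tag{3}
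$$

For a Markov policy $\pi$, the advantage depends only on $(t,s_t,Z_{t-1},a_t)$.

Suppose that the KL divergence between the policies is at most $\delta$ at every state. Taking $b=\nu$ in (1) and applying [4] on the augmented state space gives

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+\gamma H^3\delta/\alpha.\tag{4}
$$

The argument of [10], summed over time steps, reduces the remainder to $O(H^{5/2}\delta/\alpha)$. These two bounds serve only for comparison.

## IV. PROPOSED METHOD

This section first defines the tail divergence. We then bound CVaR through an auxiliary square sum and convert that bound into the main theorem. Finally, we derive a safe policy update.

### A. Upper Bound on CVaR

Define

$$
u_t:=\sqrt{r_t}-1,\qquad h_t^2:=\mathbb E[u_t^2\mid\mathcal F_{t-1}]\le2,\qquad q_t:=\tfrac13u_t^2+\tfrac23h_t^2.
$$

Here $h_t^2$ is the squared Hellinger distance between the two action distributions, and $q_t$ is an unbiased estimate of it. The tail divergence is

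$$
D_\alpha(\pi,\pi'):=\mathrm{CVaR}_\alpha(Q),\qquad Q:=\sum_{t\ge0}\gamma^tq_t.\tag{5}
$$

It is always finite.

Since $\mathbb E[u_t\mid\mathcal F_{t-1}]=-h_t^2/2$, the variables $n_t:=u_t+h_t^2/2$ are martingale differences. Let

$$
N_t:=\sum_{k\le t}n_k,\qquad N_t^*:=\max_{k\le t}|N_k|,\qquad V_t:=\sum_{k\le t}q_k.
$$

The first bound has a coefficient that depends on neither $\alpha$ nor $\gamma$.

**Theorem 1.** *For $m\ge1$, define*

$$
G_t:=2N_t^*+3m\sqrt{V_t},\qquad W:=\sum_{t\ge0}\gamma^tG_t^2,\qquad c_m:=\frac12+\frac1m+\frac1{m^2},
$$

*and let $\beta:=\alpha e^{-m-1}$. Then*

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+c_m\,\mathrm{CVaR}_\beta(W).\tag{6}
$$

Appendix B contains the proof. The main idea is to keep the minimum in the integral form of (1). Once a tail probability reaches $\alpha$, its further growth adds nothing to CVaR. Thus the second-order term has to be controlled only on a set of mass $\alpha$. Fixing the threshold at $\nu$, as in (4), discards this information.

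Bounding $W$ in terms of $Q$ gives the main result.

**Theorem 2.** *For $v\ge0$, let $\Delta_v:=v+\mathbb E(Q-v)_+/\alpha$. For all policies $\pi'\ll\pi$, all $m\ge1$, and all $v\ge0$,*

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+c_mH\Big(\sqrt{8v\log(1/\alpha)}+16e^m\sqrt{\Delta_v}\Big)^2.\tag{7}
$$

*Furthermore,*

$$
\boxed{\ \mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+\kappa_\alpha\,H\,D_\alpha(\pi,\pi')\ }\tag{8}
$$

*with equality at $\pi'=\pi$, where*

$$
\kappa_\alpha:=\min\Big\{2300H,\ \inf_{m\ge1}c_m\big(\sqrt{8\log(1/\alpha)}+16e^m\big)^2\Big\}.
$$

*This coefficient is at most $5000\min\{\log(e/\alpha),H\}$. As $\alpha\to0$, it is at most $(4+o(1))\log(1/\alpha)$, uniformly in $\gamma$.*

Appendix C contains the proof. Theorem 2 also covers the average trust region $\mathbb E_{s\sim d^\pi}[D_{\mathrm{KL}}(\pi\|\pi')[s]]\le\delta$ used by TRC, where $d^\pi$ is the discounted state distribution. Since $h_t^2$ is at most the KL divergence, $\mathbb EQ\le H\delta$. With $v=0$ and $m=1$, the remainder in (7) is then $O(H^2\delta/\alpha)$. This improves the order of both bounds in Section III-C under a weaker hypothesis.

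The leading constant $4$ is sharp, but the constant $5000$ has not been optimized. For common policy classes, the same method gives a much smaller one.

**Theorem 3.** *Let $\delta>0$, and suppose that $\mathbb E[r_t^s\mid\mathcal F_{t-1}]\le e^{s(s-1)\delta}$ for all $t$ and all real $s\notin[0,1]$. Then*

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le J_\alpha^\pi(\pi')+2H^2\delta\Big(\sqrt{\log(2e/\alpha)}+\sqrt{H\delta/2}\Big)^2.\tag{9}
$$

Appendix D contains the proof. The hypothesis holds in two standard cases:

- At each state, the policies are Gaussian with a common covariance and KL divergence at most $\delta$. The $s$-th moment of the ratio is then exactly $e^{s(s-1)D_{\mathrm{KL}}}$.
- The ratios satisfy $|\log r_t|\le\epsilon$, and $\delta=\epsilon^2/2$. In this case both Rényi divergences of order $s>1$ are at most $s\epsilon^2/2$ [15].

For example, take $\alpha=0.125$, $\gamma=0.99$, and $\delta=10^{-4}$, so that cost sums lie in $[0,100]$. The remainder in (9) is below $8.2$, while that in (4) is $792$.

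### B. Policy Optimization in a Tail Trust Region

Let $J(\pi)$ be the expected reward sum and $J^\pi(\pi')$ its usual surrogate [3]. Applying (8) with $\alpha=1$ to the cost $1-R$, where $R$ is the reward, gives $J(\pi')\ge J^\pi(\pi')-\kappa_1HD_1(\pi,\pi')$. For a limit value $d$, consider

$$
\max_{\pi'}\ J^\pi(\pi')-\kappa_1HD_1(\pi,\pi')\quad\text{s.t.}\quad J_\alpha^\pi(\pi')+\kappa_\alpha HD_\alpha(\pi,\pi')\le dH.\tag{10}
$$

If $\mathrm{CVaR}_\alpha(C_\pi)\le dH$, then $\pi$ is feasible in (10) with objective value $J(\pi)$. Every feasible $\pi'$ with at least this value satisfies

$$
J(\pi')\ge J(\pi),\qquad\mathrm{CVaR}_\alpha(C_{\pi'})\le dH.
$$

Starting from a safe policy, all iterates therefore satisfy the true CVaR constraint, and the return never decreases.

## V. LOWER BOUNDS

### A. Setup

Fix $\alpha$, $\gamma$, and a divergence $\mathcal D$. Call $\kappa\ge0$ *admissible* if every finite CMDP and Markov policy $\pi$ admit a concave function $f$ with $f(\pi)=\mathrm{CVaR}_\alpha(C_\pi)$ and

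$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le f(\pi')+\kappa H\,\mathcal D(\pi,\pi')\quad\text{for all Markov }\pi'\ll\pi.
$$

Let $\kappa^*(\mathcal D)$ be the infimum of the admissible values. The function $f$ may depend on the entire CMDP. This class contains every affine surrogate that is exact at $\pi$.

### B. Results

**Theorem 4.** *(a) For all $\alpha\in(0,1]$ and $\gamma\in[1/2,1)$,*

$$
\tfrac1{32}\min\{\log(e/\alpha),H\}\le\kappa^*(D_\alpha)\le5000\min\{\log(e/\alpha),H\}.
$$

*(b) As $\alpha\to0$, $\ \sup_\gamma\kappa^*(D_\alpha)=(4+o(1))\log(1/\alpha)$.*

*(c) The usual divergences satisfy*

$$
\kappa^*\big(\max_sD_{\mathrm{TV}}^2\big)\ge\frac{\gamma^2}\alpha,\qquad
\kappa^*\big(\max_sD_{\mathrm{KL}}\big)\ge\frac{\gamma^2}{2\sqrt\alpha},\qquad
\kappa^*\big(H\,\mathbb E_{d^\pi}D_{\mathrm{KL}}\big)\ge\frac{\gamma^2}{3\alpha}.
$$

Appendix E contains the proof. By (a) and (b), no other concave surrogate improves the order or the leading constant of (8). By (c), the logarithmic coefficient cannot be obtained for general policies with these TV or KL divergences.

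## VI. CONCLUSIONS

We have bounded the CVaR of an updated policy without a Gaussian assumption. The remainder is second order and is evaluated on trajectories of the current policy. Its coefficient has the optimal order in the risk level and the horizon, and the optimal leading constant as the risk level vanishes. The results concern exact expectations. Sampling error, smaller constants for general policies, and an experimental study of (10) remain open.

## APPENDIX

### A. Preliminary

Define

$$
L_t:=\prod_{k\le t}r_k,\qquad x_t:=\log L_t,\qquad S_t:=\sum_{k\le t}(r_k-1).
$$

Then $L_t$ is the density of $\mathbb P'$ on $\mathcal F_t$, and $x_t\le S_t$. Empty sums are $0$, empty products are $1$, and $\min\emptyset=\infty$. If a stopping time $\sigma$ is infinite, we set $Z_{\sigma-1}=Z$ and $\gamma^\sigma=0$.

Let $y_t:=(Z_t-\nu)_+-(Z_{t-1}-\nu)_+$. Then $\sum_ty_t=Y$ and $0\le y_t\le\gamma^t\mathbf 1\{Z>\nu\}$. Conditioning gives $\mathbb E[r_kA_k]=\sum_{t\ge k}\mathbb E[(r_k-1)y_t]$. The double sum converges absolutely because $\mathbb E|r_k-1|\le2$. Hence

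$$
J_\alpha^\pi(\pi')=\nu+\frac1\alpha\sum_t\mathbb E[y_t(1+S_t)].\tag{11}
$$

For a stopping time $\sigma$ and $\theta\in[0,1]$, set $X_t(\theta):=L_t^\theta\mathbf 1\{t<\sigma\}$ and $X_\infty(\theta):=0$. By Jensen's inequality, this is a nonnegative supermartingale.

**Lemma 1.** *Assume $\sum_t\gamma^t\mathbb E[|x_t|;t<\sigma]<\infty$. Suppose that a number $B$ satisfies*

$$
\sum_t\gamma^t\,\mathbb E[X_t(\theta)x_t^2;\eta\le t]\le\alpha B\tag{12}
$$

*for every $\theta\in[0,1]$ and every stopping time $\eta$ with $\mathbb EX_\eta(\theta)\le\alpha$. Then*

$$
\mathrm{CVaR}'_\alpha(Z_{\sigma-1})\le\nu+\frac1\alpha\sum_t\mathbb E[y_t(1+x_t);t<\sigma]+\frac B2.
$$

*Proof.* For $z\ge\nu$, let $\eta_z:=\min\{t:Z_t>z\}$ and $p_z(\theta):=\mathbb E[e^{\theta x_{\eta_z}};\eta_z<\sigma]$. Then $p_z(0)\le\alpha$ and $p_z(1)=\mathbb P'(Z_{\sigma-1}>z)$. By (1),

$$
\mathrm{CVaR}'_\alpha(Z_{\sigma-1})\le\nu+\frac1\alpha\int_\nu^\infty\min\{\alpha,p_z(1)\}\,dz.\tag{13}
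$$

The set $\{z\ge\nu:\eta_z=t\}$ has length $y_t$. Thus $\mathbb E[|x_{\eta_z}|;\eta_z<\sigma]$ is finite for almost every $z$. Writing dots for right derivatives in $\theta$, we have

$$
\int_\nu^\infty\big(p_z(0)+\dot p_z(0)\big)\,dz=\sum_t\mathbb E[y_t(1+x_t);t<\sigma].\tag{14}
$$

For each such $z$, we claim that

$$
\min\{\alpha,p_z(1)\}\le p_z(0)+\dot p_z(0)+\int_0^1(1-\theta)\,\ddot p_z(\theta)\,\mathbf 1\{p_z(\theta)\le\alpha\}\,d\theta.\tag{15}
$$

Indeed, $p_z$ is continuous and convex, so $\{p_z\le\alpha\}$ is an interval $[0,\theta_*]$. If $\theta_*=1$, the right side equals $p_z(1)$ by Taylor's formula. Otherwise it equals $p_z(\theta_*)+(1-\theta_*)\dot p_z(\theta_*)$. This is at least $\alpha$, since $p_z(\theta_*)=\alpha$ and $\dot p_z(\theta_*)\ge0$.

Now fix $\theta$ and let $z_\theta:=\inf\{z\ge\nu:p_z(\theta)\le\alpha\}\le H$. If $\eta_{z_\theta}<\infty$, then $\eta_z=\eta_{z_\theta}$ for all $z$ slightly above $z_\theta$. Fatou's lemma therefore gives $p_{z_\theta}(\theta)\le\alpha$, so (12) applies to $\eta_{z_\theta}$. The set $\{z\ge z_\theta:\eta_z=t\}$ has length at most $\gamma^t\mathbf 1\{\eta_{z_\theta}\le t\}$. Hence

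$$
\int_\nu^\infty\ddot p_z(\theta)\mathbf 1\{p_z(\theta)\le\alpha\}\,dz
\le\sum_t\gamma^t\mathbb E[X_t(\theta)x_t^2;\eta_{z_\theta}\le t]\le\alpha B.
$$

Integrating (15) over $z$ and using (13) and (14) finishes the proof. ∎

**Lemma 2.** *Let $0\le X_t\le M$ be a supermartingale with $M\ge1$ and $X_\infty:=0$. Let $\eta$ be a stopping time with $\mathbb EX_\eta\le\alpha$. For adapted $f_t\ge0$ with sum $F$,*

$$
\sum_t\mathbb E[X_tf_t;\eta\le t]\le\alpha\,\mathrm{CVaR}_{\alpha/M}(F).
$$

*Proof.* Let $\tau_s:=\min\{t:f_0+\dots+f_t>s\}$. The left side equals $\int_0^\infty\mathbb E[X_{\tau_s};\eta\le\tau_s<\infty]\,ds$. By optional stopping, the integrand is at most $\mathbb EX_{\tau_s\vee\eta}\le\alpha$. It is also at most $M\,\mathbb P(F>s)$. The integral form of (1) gives the claim. ∎

For the remaining estimates, note that $\mathbb E[n_t^2\mid\mathcal F_{t-1}]\le h_t^2=\mathbb E[q_t\mid\mathcal F_{t-1}]$ and $|n_t|\le|u_t|+h_t/\sqrt2$. Doob's inequality and the Cauchy–Schwarz inequality give

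$$
\mathbb E(N_t^*)^2\le4\,\mathbb EV_t,\qquad n_t^2\le\tfrac54(u_t^2+2h_t^2)\le4q_t.\tag{16}
$$

**Lemma 3.** *For $\lambda\ge2$, let $\Gamma_t:=\max_{k\le t}(N_k^2-\lambda V_k)_+$. Then*

$$
\mathbb E\Gamma_t\le2\lambda^2e^{4-\lambda/2}\,\mathbb EV_t.
$$

*Proof.* We use the inequality $e^{a-a^2/6}\le1+a+a^2/3$ for real $a$ [13]. It holds because $\log(1+a+a^2/3)-a+a^2/6$ vanishes at $0$ and has derivative $a^3/(9+9a+3a^2)$. For real $s$, it yields

$$
\mathbb E[e^{su_k-s^2u_k^2/6}\mid\mathcal F_{k-1}]\le\exp\big(-sh_k^2/2+s^2h_k^2/3\big).
$$

Thus $E_k(s):=\exp(sN_k-s^2V_k/2)$ is a supermartingale. In one step, its logarithm increases by

$$
(su_k-s^2u_k^2/6)+h_k^2(s/2-s^2/3)\le\tfrac32+\tfrac38<2.
$$

Fix $w>0$. Let $s=\lambda/\sqrt w$ and $\rho:=\min\{k:|N_k|>2/s\}$. If $\rho<\infty$, then $E_\rho(\pm s)\le e^4$.

Let $F_w$ be the event that $\lambda V_k\le w<N_k^2$ for some $k\le t$. For such a $k$, we have $k\ge\rho$ and $\max_\pm E_k(\pm s)\ge e^{\lambda/2}$. The maximal inequality for nonnegative supermartingales, applied from time $\rho$, gives

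$$
\mathbb P(F_w)\le2e^{4-\lambda/2}\,\mathbb P(\rho\le t)=2e^{4-\lambda/2}\,\mathbb P\big((N_t^*)^2>4w/\lambda^2\big).
$$

Since $\Gamma_t\le\int_0^\infty\mathbf 1_{F_w}\,dw$, integrating over $w$ and using (16) proves the lemma. ∎

### B. Proof of Theorem 1

Let $M:=e^{m+1}$, so that $\beta=\alpha/M$. Let $\sigma:=\min\{t:G_t>m\}$. Since $Z\le Z_{\sigma-1}+H\gamma^\sigma$,

$$
\mathrm{CVaR}_\alpha(C_{\pi'})\le\mathrm{CVaR}'_\alpha(Z_{\sigma-1})+\mathrm{CVaR}'_\alpha(H\gamma^\sigma).\tag{17}
$$

*Cost before $\sigma$.* If $t<\sigma$, then $V_t\le1/9$, so $u_k^2\le1/3$ for all $k\le t$. For $u\ge-2/3$, we have $u-\frac32u^2\le\log(1+u)\le u$. Since $x_t=2\sum_{k\le t}\log(1+u_k)$,

$$
2N_t\ge x_t\ge2N_t-\sum_{k\le t}(h_k^2+3u_k^2)\ge2N_t-9V_t\ge2N_t-3\sqrt{V_t}.
$$

Hence $|x_t|\le G_t\le m$ for $t<\sigma$, and $X_t(\theta)\le M$. Lemma 2 with $f_t=\gamma^tG_t^2$ verifies (12) with $B=\mathrm{CVaR}_\beta(W)$. Lemma 1 and $x_t\le S_t$ now give

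$$
\mathrm{CVaR}'_\alpha(Z_{\sigma-1})\le\nu+\frac1\alpha\sum_t\mathbb E[y_t(1+S_t);t<\sigma]+\frac12\mathrm{CVaR}_\beta(W).\tag{18}
$$

*Surrogate after $\sigma$.* Since $r_k-1\ge2u_k$, we have $-S_t\le2N_t^*+\frac32V_t$. The process $G_t$ is nondecreasing, so $G_t>m$ for $t\ge\sigma$. For these $t$,

$$
G_t^2/m\ge2N_t^*+3G_t\sqrt{V_t}\ge2N_t^*+9mV_t\ge-S_t.
$$

Together with (2), this gives

$$
-\frac1\alpha\sum_t\mathbb E[y_t(1+S_t);t\ge\sigma]\le\frac{\mathbb E[W;Z>\nu]}{\alpha m}\le\frac1m\mathrm{CVaR}_\beta(W).\tag{19}
$$

*Cost after $\sigma$.* On $\{\sigma<\infty\}$, put $g:=(G_\sigma/m)^2\ge1$. We have $L_{\sigma-1}\le e^m$ and $|u_\sigma|\le\sqrt{3V_\sigma}\le\sqrt{g/3}$. Therefore

$$
L_\sigma\le e^m(1+1/\sqrt3)^2g\le Mg.
$$

Monotonicity of $G_t$ also gives $gH\gamma^\sigma\le W/m^2$. For every $b\ge0$, it follows that

$$
\mathbb E'(H\gamma^\sigma-b)_+=\mathbb E[L_\sigma(H\gamma^\sigma-b)_+;\sigma<\infty]\le M\,\mathbb E(W/m^2-b)_+.
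$$

By the first form of (1),

$$
\mathrm{CVaR}'_\alpha(H\gamma^\sigma)\le\mathrm{CVaR}_\beta(W)/m^2.\tag{20}
$$

Combining (11) and (17)–(20) proves (6). ∎

### C. Proof of Theorem 2

Keep $M$ and $\beta$ as above, and write $\Delta=\Delta_v$. By (1) and (2),

$$
v\le\Delta,\qquad\mathbb EQ\le\Delta,\qquad\mathrm{CVaR}_\beta(Q)\le M\Delta.
$$

For a process $\xi$, define $\|\xi\|^2:=\mathrm{CVaR}_\beta(\sum_t\gamma^t\xi_t^2)$. By the third form of (1), $\|\cdot\|$ is a supremum of weighted $L^2$ seminorms, so it satisfies the triangle inequality. We have to bound $\|G\|^2=\mathrm{CVaR}_\beta(W)$.

Let $\tau:=\min\{t:\sum_{k\le t}\gamma^kq_k>v\}$. Then $N_t^*\le\xi_t^{(1)}+\xi_t^{(2)}+\xi_t^{(3)}$, where

$$
\xi_t^{(1)}:=\max_{k\le t}|N_k|\mathbf 1\{k<\tau\},\qquad
\xi_t^{(2)}:=|n_\tau|\mathbf 1\{\tau\le t\},\qquad
\xi_t^{(3)}:=\max_{k\le t}\Big|\sum_{j\le k}n_j\mathbf 1\{\tau<j\}\Big|.
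$$

*First term.* Put $b:=\sqrt{2\log(1/\beta)}\ge2$ and $\lambda:=(b+3)^2$. Then

$$
2\lambda^2e^{4-\lambda/2}=2\beta\,(b+3)^4e^{-3b-1/2}\le2\beta,
$$

because $(b+3)^4e^{-3b-1/2}$ decreases in $b$ and is below $1$ at $b=2$. By the definition of $\Gamma_t$,

$$
(\xi_t^{(1)})^2\le\lambda\sum_{k\le t,\ k<\tau}q_k+\Gamma_t,\qquad\text{so}\qquad
\sum_t\gamma^t(\xi_t^{(1)})^2\le\lambda Hv+\sum_t\gamma^t\Gamma_t.
$$

Using $\sum_t\gamma^tV_t=HQ$, Lemma 3, and (2), we obtain

$$
\|\xi^{(1)}\|^2\le H(\lambda v+2\,\mathbb EQ)\le H\big(b\sqrt v+4\sqrt\Delta\big)^2.
$$

*Second term.* By (16), $\sum_t\gamma^t(\xi_t^{(2)})^2\le4HQ$. Hence $\|\xi^{(2)}\|^2\le4HM\Delta$.

*Third term.* The event $\{\tau<j\}$ belongs to $\mathcal F_{j-1}$, so the sum defining $\xi^{(3)}$ is a martingale. Doob's inequality gives

$$
\mathbb E\sum_t\gamma^t(\xi_t^{(3)})^2\le4H\,\mathbb E\sum_{j>\tau}\gamma^jq_j\le4H\,\mathbb E(Q-v)_+\le4H\alpha\Delta.
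$$

By (2), $\|\xi^{(3)}\|^2\le4HM\Delta$.

Finally, $\|\sqrt V\|^2\le HM\Delta$ and $2b\le\sqrt{8\log(1/\alpha)}+\sqrt{8(m+1)}$. Adding the estimates gives

$$
\frac{\|G\|}{\sqrt H}\le\sqrt{8v\log(1/\alpha)}+\Big(\sqrt{8(m+1)}+8+(8+3m)e^{(m+1)/2}\Big)\sqrt\Delta.
$$

The coefficient of $\sqrt\Delta$, divided by $e^m$, decreases on $m\ge1$ and is below $16$ at $m=1$. Theorem 1 now gives (7). Choosing $v=\mathrm{VaR}_\alpha(Q)$, so that $v\le\Delta_v=D_\alpha$, proves (8) with the second entry of $\kappa_\alpha$.

For the first entry, take $m=1$. Young's convolution inequality and (16) give, on every trajectory,

$$
\Big(\sum_t\gamma^t(N_t^*)^2\Big)^{1/2}\le\frac1{1-\sqrt\gamma}\Big(\sum_k\gamma^kn_k^2\Big)^{1/2}\le4H\sqrt Q.
$$

Thus $\sqrt W\le8H\sqrt Q+3\sqrt{HQ}\le11H\sqrt Q$. By (2), the remainder in (6) is at most $\frac52\cdot121e^2H^2D_\alpha\le2300H^2D_\alpha$.

It remains to estimate $\kappa_\alpha$. Taking $m=1$ and using the Cauchy–Schwarz inequality gives

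$$
\kappa_\alpha\le\tfrac52(8+256e^2)\log(e/\alpha)\le5000\log(e/\alpha).
$$

For small $\alpha$, take $m=\frac14\log\log(1/\alpha)$. Then $c_m\to1/2$ and $e^m=o(\sqrt{\log(1/\alpha)})$, so $\kappa_\alpha\le(4+o(1))\log(1/\alpha)$.

If $\pi'=\pi$, then $Q=0$ and $\mathbb E[r_tA_t]=0$, so (8) is an equality. ∎

### D. Proof of Theorem 3

We apply Lemma 1 with $\sigma=\infty$. Let $K_t:=(t+1)\delta$. For $\theta\in[0,1]$ and $s\ge0$,

$$
\mathbb EL_t^{\theta\pm s}\le e^{K_ts(s+1)}.
$$

This follows from Jensen's inequality if the exponent lies in $[0,1]$, and from the hypothesis otherwise. Markov's inequality with $s=w/(2K_t)$ then gives

$$
\mathbb E[L_t^\theta;|x_t|>K_t+w]\le2e^{-w^2/(4K_t)}\qquad(w\ge0).
$$

The case $\theta=0$ verifies the integrability assumption of Lemma 1.

If $\mathbb EX_\eta(\theta)\le\alpha$, optional stopping gives $\mathbb E[L_t^\theta;\eta\le t]\le\alpha$. Hence

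$$
\mathbb E[L_t^\theta(|x_t|-K_t)_+^2;\eta\le t]\le\int_0^\infty\min\{\alpha,2e^{-a/(4K_t)}\}\,da=4\alpha K_t\log(2e/\alpha).
$$

We have $\sum_t\gamma^tK_t=H^2\delta$ and $\sum_t\gamma^tK_t^2\le2H^3\delta^2$. By Minkowski's inequality, (12) holds with

$$
\sqrt B=2H\sqrt{\delta\log(2e/\alpha)}+\delta\sqrt{2H^3}.
$$

Lemma 1, $x_t\le S_t$, and (11) give (9). ∎

### E. Proof of Theorem 4

The upper bounds in (a) and (b) follow from Theorem 2. For the lower bounds, suppose $\pi=(\pi_++\pi_-)/2$. By concavity of $f$, every admissible $\kappa$ satisfies

$$
\tfrac12\sum_\pm\mathrm{CVaR}_\alpha(C_{\pi_\pm})-\mathrm{CVaR}_\alpha(C_\pi)\le\kappa H\max_\pm\mathcal D(\pi,\pi_\pm).\tag{21}
$$

Each example below has an absorbing safe state and an absorbing failure state, and all policies agree in these two states. A step costs $1$ if it starts in the failure state and $0$ otherwise. If failure can begin only at time $k$ and has probability $p\le\alpha$, the CVaR is $\gamma^kHp/\alpha$.

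*Construction for (a) and (b).* The agent takes $k$ actions in $\{-1,1\}$, and the state records the time and the running sum of the actions. Let $U$ be the final sum. The agent then enters the failure state with probability $\omega(U)$ and the safe state otherwise.

Let $\pi$ be uniform, and let $\pi_\pm(a)=(1\pm\epsilon a)/2$ during these $k$ steps. Assume $\mathbb E\omega(U)<\alpha$. For small $\epsilon$, both failure probabilities are below $\alpha$. Their average is

$$
\tfrac12\sum_\pm\mathbb E\Big[\omega(U)\prod_{t<k}(1\pm\epsilon a_t)\Big]=\mathbb E\omega(U)+\tfrac{\epsilon^2}2\,\mathbb E[\omega(U)(U^2-k)]+O(\epsilon^4).
$$

On every trajectory, $Q\le k\epsilon^2/4+O(\epsilon^3)$. Letting $\epsilon\to0$ in (21) gives

$$
\kappa^*(D_\alpha)\ge\frac{2\gamma^k}\alpha\,\mathbb E\big[\omega(U)(U^2/k-1)\big].\tag{22}
$$

*(a)* Let $\mu:=\min\{\log_2(1/\alpha),H\}$, $k:=2+\lfloor\mu\rfloor$, and $\omega(U):=\alpha2^{k-2}\mathbf 1\{|U|=k\}$. Then $\omega\le1$ and $\mathbb E\omega(U)=\alpha/2$. The right side of (22) equals $\gamma^k(k-1)$. For $\gamma\ge1/2$,

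$$
\gamma^k\ge\gamma^{2+H}\ge\tfrac1{16},\qquad k-1\ge\tfrac12(1+\mu)\ge\tfrac12\min\{\log(e/\alpha),H\}.
$$

This proves (a).

*(b)* Let $z_\alpha:=\Phi^{-1}(1-\alpha/2)$. For $z>z_\alpha$, take $\omega(U):=\mathbf 1\{|U|>z\sqrt k\}$. By the central limit theorem, $\mathbb E\omega(U)<\alpha$ for large $k$. Since $\mathbb EU^4\le3k^2$, the expectation in (22) converges to $2z\phi(z)$. Letting $\gamma\to1$, then $k\to\infty$, and then $z\downarrow z_\alpha$, we obtain

$$
\sup_\gamma\kappa^*(D_\alpha)\ge\frac{4z_\alpha\phi(z_\alpha)}\alpha\ge2z_\alpha^2=(4-o(1))\log(1/\alpha).
$$

The second inequality uses $1-\Phi(z)\le\phi(z)/z$.

*(c)* Consider two successive decision states with actions *continue* and *stop*. Stopping leads to the safe state, and continuing twice leads to failure. Under $\pi$, the probabilities of continuing are $\alpha/2$ and $1/2$. Under $\pi_\pm$, they are $\alpha(1\pm a)/2$ and $(1\pm b)/2$, where $a,b\in(0,1)$.

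The failure probabilities are $\alpha(1\pm a)(1\pm b)/4\le\alpha$, so the left side of (21) equals $\gamma^2Hab/4$. The TV distances at the two states are $\alpha a/2$ and $b/2$. As $a,b\to0$, the KL divergences are at most $(1+o(1))\alpha a^2/2$ and $(1+o(1))b^2/2$. We let $a\to0$ with the following choices.

| $\mathcal D$ | Choice of $b$ | Upper bound on $\mathcal D$, up to $1+o(1)$ | Lower bound on $\kappa$ from (21) |
|---|---|---|---|
| $\max_sD_{\mathrm{TV}}^2$ | $\alpha a$ | $\alpha^2a^2/4$ | $\gamma^2/\alpha$ |
| $\max_sD_{\mathrm{KL}}$ | $\sqrt\alpha\,a$ | $\alpha a^2/2$ | $\gamma^2/(2\sqrt\alpha)$ |
| $H\,\mathbb E_{d^\pi}D_{\mathrm{KL}}$ | $a$ | $3\alpha a^2/4$ | $\gamma^2/(3\alpha)$ |

The last row uses the fact that $\pi$ reaches the second state with probability $\alpha/2$. ∎
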